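\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\ord}{order}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Lap}{\boldsymbol{\Delta}}

\begin{document}

\title[Optimal Sensors for Hyperbolic Equations]{Optimal Sensors for Parameter
Estimation in Diagonalizable Stochastic Hyperbolic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two coefficients of a diagonalizable stochastic hyperbolic equation with
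power-law eigenvalues are estimated from $N$ time-invariant linear sensors,
observed continuously and without measurement noise on a fixed time interval.
When the order of the damping is less than half the order of the evolution
operator, the minimax mean-square error over all sensors and all estimators is
found up to a constant factor. It depends on the clustering of the eigenvalues
and can be smaller, by a power of $N$, than the error of the usual estimator
based on the first $N$ Fourier coefficients. It vanishes precisely when a single
sensor determines the coefficient exactly. A lower bound is also obtained for
stronger damping.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that the mass $\theta$ in the Klein--Gordon equation
$$
u_{tt}=\Lap u-\theta u+\dot W
$$
on a closed three-dimensional manifold is unknown, and that $N$ linear
functionals of $u(t)$ can be recorded for $0\le t\le T$. The customary choice,
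the first $N$ Fourier coefficients, gives a squared error of order $N^{-1/3}$.
This choice is wasteful. Each Fourier coefficient oscillates in a narrow band of
frequencies, so one functional has room for many of them. We will see that the
best $N$ functionals give a squared error of order exactly $N^{-1/2}$.

More generally, consider the equation
\begin{equation}\label{eq:main}
\ddot u+(\A_0+\theta_1\A_1)u=(\B_0+\theta_2\B_1)\dot u+\dot W,\qquad 0<t\le T,
\end{equation}
with zero initial conditions and space-time white noise $\dot W$ over a Hilbert
space $H$. The unknown $\theta=(\theta_1,\theta_2)$ lies in a product
$\Theta=\Theta_1\times\Theta_2$ of non-degenerate compact intervals. The
operators $\A_0,\A_1,\B_0,\B_1$ are diagonal in one orthonormal basis of $H$,
with real eigenvalues $\kappa_k,\tau_k,\rho_k,\nu_k$. The Fourier coefficients
$u_k$ of the solution, or {\tt modes}, then satisfy
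\begin{equation}\label{eq:mode}
\begin{gathered}
\ddot u_k-\mu_k(\theta_2)\dot u_k+\lambda_k(\theta_1)u_k=\dot w_k,\qquad
u_k(0)=\dot u_k(0)=0,\\
\lambda_k(\theta_1)=\kappa_k+\theta_1\tau_k,\qquad
\mu_k(\theta_2)=\rho_k+\theta_2\nu_k,
\end{gathered}
\end{equation}
with independent standard Brownian motions $w_k$. A {\tt sensor} is a process
\begin{equation}\label{eq:sensor}
Y(t)=\sum_{k\ge1}\big(c_ku_k(t)+c_k'\dot u_k(t)\big),\qquad 0\le t\le T,
\end{equation}
where $c_k,c_k'$ are real constants such that the series converges in mean
square for all $t$ and $\theta$. Fourier coefficients, local averages and, when
they exist, point values are all sensors. Define
$$
R_{i,N}=\inf_{Y_1,\dots,Y_N}\ \inf_{\tilde\theta_i}\ \sup_{\theta\in\Theta}
\E_\theta(\tilde\theta_i-\theta_i)^2,\qquad i=1,2,
$$
where $Y_1,\dots,Y_N$ are sensors and $\tilde\theta_i$ is a measurable function
of their trajectories. Our goals are
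\begin{itemize}
\item to prove a lower bound on $R_{i,N}$, that is, a bound for all sensors and
all estimators at once;
\item to find sensors and estimators that attain it.
\end{itemize}

Estimation from the first $N$ modes was developed for parabolic equations by
Huebner and Rozovskii \cite{HR}, and for \eqref{eq:main} by Liu and Lototsky
\cite{LL}. Tiepner and Ziebell \cite{TZ} studied hyperbolic equations observed
through local averages; with the largest possible number of disjoint averages,
their rates agree with those of \cite{LL} outside the boundary cases. Minimax
lower bounds were proved by Altmeyer, Tiepner and Wahl \cite{ATW} for local
averages in parabolic equations, and by Pasemann and Rei\ss\ \cite{PR} for
evolution equations observed under noise. In these papers the measurement scheme
is given in advance. Here it is optimized, and the rates of \cite{LL,TZ} turn
out not to be the best possible for a given number of measurements.

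We work in essentially the algebraic setting of \cite{LL}. Throughout the paper
it is assumed that, for $k\ge k_0$ and uniformly in $\theta\in\Theta$,
\begin{itemize}
\item[(H1)] $\lambda_k(\theta_1)\bowtie k^{\alpha}$ with $\alpha>0$,
$|\tau_k|\bowtie k^{\alpha_1}$, and $|\nu_k|\bowtie k^{\beta_1}$;
\item[(H2)] either $\mu_k(\theta_2)$ is bounded, and then we put $\beta=0$, or
$-\mu_k(\theta_2)\bowtie k^\beta$ with $\beta>0$;
\item[(H3)] $\lambda_k(\theta_1)$ is non-decreasing in $k$ for every $\theta_1$
in a neighborhood of $\Theta_1$.
\end{itemize}
Here $a\bowtie b$ means $cb\le a\le Cb$ with positive constants $c,C$. Put
$$
\gamma_1=2\alpha_1-\max(\alpha,\beta)-\beta,\qquad \gamma_2=2\beta_1-\beta,
\qquad \Psi_{i,N}=\sum_{k\le N}k^{\gamma_i}.
$$
For $\beta\le\alpha$ and $\gamma_i\ge-1$, the maximum likelihood estimator of
$\theta_i$ from $u_1,\dots,u_N$ has asymptotic variance of order $1/\Psi_{i,N}$
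\cite[Theorem 4.1]{LL}.

The high modes are underdamped when $s:=\alpha/2-\beta$ is positive. In that
case fix $\theta^\circ\in\Theta$, increase $k_0$ so that
$\lambda_{k_0}(\theta_1^\circ)\ge1$, and define for $k\ge k_0$ the
{\tt frequency}, {\tt bandwidth} and {\tt quality factor} of the $k$th mode:
$$
\omega_k=\sqrt{\lambda_k(\theta_1^\circ)},\qquad
b_k=\omega_k^{2\beta/\alpha}\bowtie k^\beta,\qquad
q_k=\omega_k/b_k\bowtie k^s .
$$
The set $I_j=\{k\ge k_0:\ j\le q_k<j+1\}$ consists of modes with overlapping
resonances. Let $n_j$ be its cardinality, and
\begin{equation}\label{eq:Phi}
\Phi_{i,N}=1+\sum_{j\ge1}j^{\gamma_i/s}\min(N,n_j).
\end{equation}
Since $\Phi_{i,1}\le\Phi_{i,N}\le N\Phi_{i,1}$, these numbers are either all
finite or all infinite. The following theorem is our main result.

\begin{theorem}\label{th:main}
Assume {\rm(H1)--(H3)} and $\beta<\alpha/2$, and let $i\in\{1,2\}$.
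\begin{enumerate}
\item If $\Phi_{i,1}<\infty$, then
$$
R_{i,N}\bowtie 1/\Phi_{i,N},\qquad N\ge1 .
$$
The lower bound holds even if the other parameter is known. Moreover, for any
finite family of sensors, a change of $\theta_i$ alone replaces the law of the
observations by an equivalent one.
\item If $\Phi_{i,1}=\infty$, then there are a single sensor
$Y=\sum_{k\in S}u_k$ and a measurable function of its trajectory that equals
$\theta_i$ with probability one, for every $\theta\in\Theta$.
\end{enumerate}
\end{theorem}

Section \ref{sec:ex} evaluates \eqref{eq:Phi}. If $s<1$ and $\gamma_i<-s$, then
$N$ sensors are never worth more than the first $N^{1/(1-s)}$ modes, up to a
constant factor, and they are worth that much when the eigenvalues do not
cluster. In general, the orders of the operators do not determine the answer.
For one and the same plate equation, a coefficient is found exactly from one
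sensor on the square torus, while on the sphere the best $N$ sensors leave a
squared error of order $1/\ln N$.

Stronger damping removes the gain.

\begin{theorem}\label{th:over}
Assume {\rm(H1), (H2)}, $\beta\ge\alpha/2$, and $\gamma_i<0$. Then
$R_{i,N}\ge c/\Psi_{i,N}$ for all $N\ge1$. In particular, if
$\alpha/2\le\beta\le\alpha$ and $-1\le\gamma_i<0$, no choice of sensors improves
on the rate obtained in \cite{LL}.
\end{theorem}

The lower bounds are proved in Section \ref{sec:lower}, and the optimal sensors
are constructed in Section \ref{sec:upper}. Some standard facts are collected in
the Appendix.

The letters $c,C$ denote positive constants that may depend on the equation,
$\Theta$ and $T$, but not on $N$, $\theta$, the indices of the modes, or the
sensors; any further dependence is shown by a subscript. We write
$\ii=\sqrt{-1}$, $\|\cdot\|$ for the norm in $L_2(0,T)$, $\|\cdot\|_{HS}$ for
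the Hilbert--Schmidt norm, and $\TV(P,P')=\sup_A|P(A)-P'(A)|$.

\section{The Modes in the Frequency Domain}\label{sec:modes}

Let $\hat g(z)=\int_0^\infty e^{-zt}g(t)\,dt$ be the Laplace transform. The
solution of \eqref{eq:mode} and its derivative are
$$
u_k(t)=\int_0^tf_k(t-r)\,dw_k(r),\qquad
\dot u_k(t)=\int_0^t\dot f_k(t-r)\,dw_k(r),
$$
where $f_k$ and $\dot f_k$ have transforms $1/P_k$ and $z/P_k$, and
$$
P_k(z)=P_k(z;\theta)=z^2-\mu_k(\theta_2)z+\lambda_k(\theta_1).
$$
Fix $\sigma\ge1$ so large that, for all $k\ge1$ and $\theta\in\Theta$,
$$
\tilde\mu_k:=2\sigma-\mu_k\bowtie k^\beta,\qquad
\tilde\lambda_k:=\lambda_k-\sigma\mu_k+\sigma^2\bowtie k^{\max(\alpha,\beta)}.
$$
From now on $z=\sigma+\ii\xi$ with $\xi\in\R$. Then
$P_k(z)=\tilde\lambda_k-\xi^2+\ii\xi\tilde\mu_k$, the zeros of $P_k$ have real
part less than $\sigma$, and
\begin{equation}\label{eq:int}
\int_\R\frac{d\xi}{|P_k(z)|^2}=\frac{\pi}{\tilde\lambda_k\tilde\mu_k},\qquad
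\int_\R\frac{\xi^2\,d\xi}{|P_k(z)|^2}=\frac{\pi}{\tilde\mu_k}.
\end{equation}
By the Plancherel theorem,
\begin{equation}\label{eq:planch}
\|g\|^2\le\frac{e^{2\sigma T}}{2\pi}\int_\R|\hat g(z)|^2d\xi .
\end{equation}
In particular,
\begin{equation}\label{eq:mom}
\E u_k^2(t)\le Ck^{-\alpha},\qquad \E\dot u_k^2(t)\le C,\qquad 0\le t\le T.
\end{equation}

\begin{proposition}
If $\beta\ge\alpha/2$, then
\begin{equation}\label{eq:Pover}
|P_k(z)|\bowtie k^{\max(\alpha,\beta)}+\xi^2+|\xi|k^\beta .
\end{equation}
If $\beta<\alpha/2$ and $k,l\ge k_0$, then
\begin{gather}
|P_k(z)|\bowtie(\omega_k+|\xi|)
\Big(b_k+\big||\xi|-\sqrt{\lambda_k(\theta_1)}\big|\Big),\label{eq:P}\\
\big|\sqrt{\lambda_k(\theta_1)}-\sqrt{\lambda_l(\theta_1)}\big|
\bowtie|\omega_k-\omega_l|\bowtie\max(b_k,b_l)\,|q_k-q_l|.\label{eq:gap}
\end{gather}
\end{proposition}

\begin{proof}
We have $|P_k(z)|\bowtie|\tilde\lambda_k-\xi^2|+|\xi|\tilde\mu_k$. Let
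$\beta\ge\alpha/2$. If $\xi^2/\tilde\lambda_k\notin[1/2,2]$, the first term is
comparable to $\tilde\lambda_k+\xi^2$. Otherwise the second term is at least
$c(\tilde\lambda_k+\xi^2)$, because $\tilde\mu_k^2\ge c\tilde\lambda_k$. This
gives \eqref{eq:Pover}.

Let $\beta<\alpha/2$. Since
$|\tilde\lambda_k^{1/2}-\lambda_k^{1/2}|\le Cb_k$, we may replace $\lambda_k$ by
$\tilde\lambda_k$ in \eqref{eq:P}. For $|\xi|<\tilde\lambda_k^{1/2}/2$ both
sides are then comparable to $\omega_k^2$. For the other $\xi$, factor
$\tilde\lambda_k-\xi^2$ and use $|\xi|\bowtie\omega_k+|\xi|$.

For $k>l$, the affine function $\lambda_k-\lambda_l$ is non-negative in a fixed
neighborhood of $\Theta_1$, by (H3). Its values at any two points of $\Theta_1$
are therefore comparable, and division by $\sqrt{\lambda_k}+\sqrt{\lambda_l}$
gives the first relation in \eqref{eq:gap}. The second holds because
$\omega_k=q_k^r$ and $b_k=q_k^{r-1}$ with $r=\alpha/(2s)\ge1$.
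\end{proof}

\section{Analysis of Sensors: Lower Bound}\label{sec:lower}

For stationary observations on the whole line, $N$ sensors see at most $N$
directions of $H$ at each frequency. Our observations are not stationary, the
time interval is finite, and nothing is known about the size of the coefficients
in \eqref{eq:sensor}. The next lemma shows that the count is nevertheless
correct. It is an elementary relative of the Brodskii--Kisilevskii criterion
\cite{BK}, which relates the unicellularity of a dissipative Volterra operator
to the trace of its imaginary part.

Let $\mathcal H=L_2((0,T);\ell_2)$, complexified when necessary; its elements
are extended by zero outside $(0,T)$. For an integer $n\ge1$ put $\delta=T/n$
and $(\mathcal Te)(t)=e(t+\delta)$, $0<t<T$. Note that $\mathcal T^n=0$.

\begin{lemma}\label{lem:trace}
Let $e^1,\dots,e^m$ be an orthonormal basis of a $\mathcal T$-invariant subspace
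$\mathcal M\subset\mathcal H$, and put
$$
\Lambda_k(z)=\sum_{p=1}^m\Big|\int_0^Te^{zt}e_k^p(t)\,dt\Big|^2 .
$$
Then $\Lambda_k(z)\le Te^{2\sigma T}$ for every $k$, and
$\sum_k\Lambda_k(z)\le m\delta\,e^{2\sigma T}$.
\end{lemma}

\begin{proof}
The first bound is Bessel's inequality. For the second, define
$\mathcal I:\mathcal H\to\ell_2$ by $\mathcal Ie=\int_0^Te(t)\,dt$. By the
Cauchy--Schwarz inequality,
$$
\frac1\delta|\mathcal Ie|_{\ell_2}^2
\le\int_0^\delta\Big|\sum_{j=0}^{n-1}e(t+j\delta)\Big|_{\ell_2}^2dt
=(e,e)_{\mathcal H}+2\,\mathrm{Re}\sum_{j=1}^{n-1}(\mathcal T^je,e)_{\mathcal H}.
$$
Sum this over an orthonormal basis of an $m$-dimensional invariant subspace
$\mathcal M'$. For $j\ge1$ the restriction of $\mathcal T^j$ to $\mathcal M'$ is
nilpotent and has trace zero. Hence
$\|\mathcal I|_{\mathcal M'}\|_{HS}^2\le m\delta$.

Multiplication by $e^{zt}$ has norm at most $e^{\sigma T}$ and maps $\mathcal M$
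onto an $m$-dimensional invariant subspace $\mathcal M'$. It remains to note
that $\sum_k\Lambda_k(z)$ is the squared Hilbert--Schmidt norm of this map
followed by $\mathcal I|_{\mathcal M'}$.
\end{proof}

\begin{theorem}\label{th:TV}
Let $\mathbf P_\theta$ be the joint law of any $N$ sensors, and let $\mathcal P$
be any partition of the positive integers into finite sets. Then, for all
$\theta,\theta'\in\Theta$,
\begin{equation}\label{eq:TV}
\TV(\mathbf P_\theta,\mathbf P_{\theta'})^2\le
4Te^{2\sigma T}\sum_{I\in\mathcal P}\min(N,|I|)
\int_\R\max_{k\in I}\Big|\frac{P_k(z;\theta)}{P_k(z;\theta')}-1\Big|^2d\xi .
\end{equation}
\end{theorem}

\begin{proof}
For $e\in\mathcal H$ write $W(e)=\sum_k\int_0^Te_k\,dw_k$. Under $\theta$, the
$j$th sensor is $Y_j(t)=W(F^{j,t})$, where
$$
F^{j,t}_k(r)=\big(c_{jk}f_k+c'_{jk}\dot f_k\big)(t-r)\,1_{\{r<t\}} .
$$
Convergence of \eqref{eq:sensor} means that $F^{j,t}\in\mathcal H$. Translation
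is continuous in $L_2$, so the sensors are mean-square continuous under both
$\theta$ and $\theta'$. It is therefore enough to prove \eqref{eq:TV} for the
sample $Y_j(p\delta)$, $1\le j\le N$, $1\le p\le n$, and then let $n\to\infty$
along the powers of two.

Let $\mathcal M$ be the span of the vectors $F^{j,p\delta}$. Its dimension $m$
is at most $Nn$. It is invariant, because
$\mathcal TF^{j,p\delta}=F^{j,(p-1)\delta}$ and $F^{j,0}=0$. Choose a real
orthonormal basis $e^1,\dots,e^m$. Since $m\delta\le NT$, Lemma \ref{lem:trace}
gives
\begin{equation}\label{eq:budget}
\sum_{k\in I}\Lambda_k(z)\le Te^{2\sigma T}\min(N,|I|),\qquad I\in\mathcal P.
\end{equation}

Let $V_k$ be the function on $(0,\infty)$ with transform
$P_k(\cdot\,;\theta)/P_k(\cdot\,;\theta')-1$. Passing from $\theta$ to $\theta'$
replaces $f_k$ by $f_k+V_k*f_k$, and $\dot f_k$ by $\dot f_k+V_k*\dot f_k$. It
thus replaces $F^{j,t}$ by $F^{j,t}+\mathcal VF^{j,t}$, where
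$$
(\mathcal Ve)_k(r)=\int_r^\infty V_k(t-r)e_k(t)\,dt .
$$
Consequently the sample is obtained, by one and the same linear map, from the
vector $(W(e^p))_{p\le m}$ under $\theta$ and from the vector
$(W(e^p+\mathcal Ve^p))_{p\le m}$ under $\theta'$. The first vector is standard
Gaussian. The covariance matrix $\Sigma$ of the second satisfies
$$
\|\Sigma-\mathrm{Id}\|_{HS}\le2\eta+\eta^2,\qquad
\eta^2:=\sum_{p=1}^m\|\mathcal Ve^p\|_{\mathcal H}^2 .
$$
The total variation distance is therefore at most $5\eta$: this follows from
Lemma \ref{lem:gauss}(a) if $\eta\le1/5$, and is trivial otherwise.

The formula for $(\mathcal Ve)_k(r)$ makes sense for all real $r$, and
$$
\int_\R e^{zr}(\mathcal Ve)_k(r)\,dr=\hat V_k(z)\int_0^Te^{zt}e_k(t)\,dt .
$$
As $e^{\sigma r}\ge1$ on $(0,T)$, the Plancherel theorem yields
$$
\eta^2\le\frac1{2\pi}\int_\R\sum_k|\hat V_k(z)|^2\Lambda_k(z)\,d\xi .
$$
Now apply \eqref{eq:budget} and note that $25/(2\pi)<4$.
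\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems \ref{th:main} and
\ref{th:over}]
Let $\theta$ and $\theta'$ differ only in the $i$th coordinate, by $\varepsilon$.
Then $|P_k(z;\theta)-P_k(z;\theta')|$ equals $\varepsilon|\tau_k|$ for $i=1$ and
$\varepsilon|\nu_kz|$ for $i=2$, so that, by \eqref{eq:int},
\begin{equation}\label{eq:one}
\int_\R|\hat V_k(z)|^2d\xi\le C\varepsilon^2k^{\gamma_i}.
\end{equation}

If $\beta<\alpha/2$, let $\mathcal P$ consist of the non-empty sets $I_j$ and
the singletons $\{k\}$, $k<k_0$. For $k,l\in I_j$ we have
$k\bowtie l\bowtie j^{1/s}$, and $|\sqrt{\lambda_k}-\sqrt{\lambda_l}|\le Cb_k$ by
\eqref{eq:gap}. Hence $|\hat V_k(z)|\bowtie|\hat V_l(z)|$ by \eqref{eq:P}, and
\eqref{eq:TV}, \eqref{eq:one} give
\begin{equation}\label{eq:TVPhi}
\TV(\mathbf P_\theta,\mathbf P_{\theta'})^2\le C\varepsilon^2\Phi_{i,N}.
\end{equation}
If $\beta\ge\alpha/2$ and $\gamma_i<0$, use the blocks $2^j\le k<2^{j+1}$ and
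\eqref{eq:Pover}. This gives \eqref{eq:TVPhi} with $\Phi_{i,N}$ replaced by
$$
\sum_{j\ge0}2^{j\gamma_i}\min(N,2^j)\le C\Psi_{i,N}.
$$

Take $\varepsilon=c\,\Phi_{i,N}^{-1/2}$, respectively
$\varepsilon=c\,\Psi_{i,N}^{-1/2}$, with $c$ so small that $\varepsilon$ is at
most the length of $\Theta_i$ and $\TV\le1/2$. Under one of $\theta,\theta'$,
any estimator then errs by at least $\varepsilon/2$ with probability at least
$1/4$. Thus $R_{i,N}\ge\varepsilon^2/16$.

Finally, by the Feldman--H\'ajek theorem two Gaussian laws are either equivalent
or singular. If $\Phi_{i,N}<\infty$, then \eqref{eq:TVPhi} gives equivalence for
all small $\varepsilon$, and hence, by transitivity, for all $\varepsilon$.
\end{proof}

\begin{remark}
{\rm (a) Time invariance cannot be dropped. If $k(t)$ takes every value on a
dense set of times, then the single process $u_{k(t)}(t)$ determines all the
modes.

(b) For $\beta>\alpha$ our $\gamma_1$ is smaller than the exponent in \cite{LL};
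relation (3.13) there does not apply when $\lambda_k/|\mu_k|\to0$. For example,
$u_{tt}=\theta_1\Lap u-\theta_2\Lap^2u_t+\dot W$ in dimension $d$ has
$\gamma_1=-4/d$. For $d\le3$ the proof above works with $\varepsilon$
independent of $N$, so $\theta_1$ has no consistent estimator, although
\cite[Section 4]{LL} lists the condition $d\ge2$ for this equation.}
\end{remark}

\section{Analysis of Sensors: Upper Bound}\label{sec:upper}

In this section $\beta<\alpha/2$. For a set $S$ of indices write
$$
Y_S=\sum_{k\in S}u_k,\qquad \Psi_i(S)=\sum_{k\in S}k^{\gamma_i}.
$$

\begin{definition}
A set $S\subset\{k\ge k_0\}$ is called {\tt $L$-separated}, $L\ge1$, if
$q_k\ge L$ for all $k\in S$ and $|q_k-q_l|\ge L$ for all distinct $k,l\in S$.
\end{definition}

The construction is the frequency-division multiplexing of communication
engineering: each sensor carries a separated set of modes, and band-pass filters
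take them apart. The damping is read from the power of a filtered signal, and
the frequency from its correlation at a short lag, as in the pulse-pair method
\cite{MR}. The difficulty is that the effect of $\theta$ on one mode can be much
smaller than the cross-talk from the other modes. We therefore keep the
cross-talk in the moment equations and show that its {\em derivative} in
$\theta$ is small.

For a reference point $\vartheta\in\Theta_1$, put
$$
\Omega_k=\sqrt{\lambda_k(\vartheta)},\qquad
y_k=\frac{\lambda_k(\theta_1)-\Omega_k^2}{2\Omega_kb_k},\qquad
m_k=\frac{\mu_k(\theta_2)}{b_k}.
$$
The numbers $m_k$ are bounded, and $m_k\le-c$ if $\beta>0$. If
$\alpha_1\le\alpha/2+\beta$, the numbers $|y_k|$ are bounded uniformly in
$k,\theta,\vartheta$, and we let $y_*\ge1$ be a bound for them. Otherwise we put
$y_*=1$.

\begin{proposition}\label{prop:local}
There are an integer $L$ and a constant $C$ with the following property. Let
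$S_1,\dots,S_N$ be disjoint finite $L$-separated sets with non-empty union $S$.
Let $\vartheta\in\Theta_1$, and let $\Theta'\subset\Theta$ be a closed rectangle
on which $|y_k|\le y_*$ for all $k\in S$. Then there is a $\Theta'$-valued
estimator $\tilde\theta$, based on $Y_{S_1},\dots,Y_{S_N}$, such that
$$
\sup_{\theta\in\Theta'}\E_\theta(\tilde\theta_i-\theta_i)^2\le C/\Psi_i(S),
\qquad i=1,2 .
$$
\end{proposition}

\begin{proof}
{\em Step 1: the statistics.} Fix an integer $M\ge3+3\alpha/(2s)$. The number
$h\in(0,1)$, and after it $L$, will be chosen in Step 4. For $k\in S$ let $G_k$
be the function on $(0,\infty)$ with
$$
\hat G_k(z)=\frac{2\ii\,\Omega_kb_k}{(1+hp)^M},\qquad
p=\frac{z-\ii\Omega_k}{b_k}.
$$
If $k\in S_j$, put $Z_k(t)=\int_0^tG_k(t-r)Y_{S_j}(r)\,dr$. Then
$$
Z_k(t)=\sum_{l\in S}\int_0^tg_{kl}(t-r)\,dw_l(r),
$$
where $\hat g_{kl}=\hat G_k/P_l$ if $k$ and $l$ belong to the same $S_j$, and
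$g_{kl}=0$ otherwise. The kernel $g_{kl}$ depends on $\theta$ through
$(y_l,m_l)$, and $\nabla$ will denote the gradient in these two variables.

Let $\delta=\min(T/4,1/y_*)$ and $\delta_k=\delta/b_k$. With a constant $\Gamma$
to be chosen in Step 2, define
$$
U_{1,k}=\mathrm{Im}\Big(e^{-\ii\Omega_k\delta_k}\int_{\delta_k}^T
Z_k(t)\overline{Z_k(t-\delta_k)}\,dt\Big),\qquad U_{2,k}=\Gamma\|Z_k\|^2 .
$$
By the It\^o isometry, $\E U_{i,k}=\sum_lQ_{i,k}(g_{kl})$, where
\begin{align*}
Q_{1,k}(g)&=\mathrm{Im}\Big(e^{-\ii\Omega_k\delta_k}\int_{\delta_k}^T
(T-t)g(t)\overline{g(t-\delta_k)}\,dt\Big),\\
Q_{2,k}(g)&=\Gamma\int_0^T(T-t)|g(t)|^2dt
\end{align*}
are uniformly bounded real quadratic forms on $L_2(0,T)$. Let $J_{kl}$ be the
$2\times2$ Jacobian matrix of $(Q_{1,k}(g_{kl}),Q_{2,k}(g_{kl}))$ with respect
to $(y_l,m_l)$. On $\Theta'$ we have $|\sqrt{\lambda_l}-\Omega_l|\le2y_*b_l$, and
$\nabla P_l=b_l(2\Omega_l,-z)$. So \eqref{eq:P} gives
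\begin{equation}\label{eq:Ploc}
|P_l(z)|\bowtie(\Omega_l+|\xi|)\big(b_l+\big||\xi|-\Omega_l\big|\big),\qquad
\frac{|\nabla P_l(z)|}{|P_l(z)|}\le\frac{Cb_l}{b_l+\big||\xi|-\Omega_l\big|}.
\end{equation}

{\em Step 2: the diagonal terms.} Substituting $z=\ii\Omega_k+b_kp$, we find
$$
D:=\frac{P_k(z)}{2\ii\,\Omega_kb_k}=D_0+\frac{b_k}{2\ii\,\Omega_k}(p^2-m_kp),
\qquad D_0:=p-\frac{m_k}2-\ii y_k .
$$
Thus $\hat g_{kk}=(1+hp)^{-M}/D$, while $1/D_0$ is the transform of
$$
g_k^0(t)=b_k\exp\big(\ii\Omega_kt+(m_k/2+\ii y_k)b_kt\big).
$$
We have $|D|\ge c$ by \eqref{eq:Ploc}. Also $|D_0|\ge c(1+|p|)$, because
$\mathrm{Re}\,D_0=\tilde\mu_k/(2b_k)\ge c$ and $y_k,m_k$ are bounded. It follows
that
$$
|D^{-1}-D_0^{-1}|+|\nabla(D^{-1}-D_0^{-1})|\le C(1+|p|)/q_k .
$$
Since $\mathrm{Re}\,p>0$, we have $|(1+hp)^{-M}-1|\le C\min(1,h|p|)$, and so
$$
|\hat g_{kk}-\hat g_k^0|+|\nabla(\hat g_{kk}-\hat g_k^0)|
\le\frac{C(1+|p|)}{L\,|1+hp|^M}+C\min\big(h,|p|^{-1}\big).
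$$
By \eqref{eq:planch},
\begin{equation}\label{eq:diag}
\begin{gathered}
\|g_k^0\|+\|\nabla g_k^0\|\le C\sqrt{b_k},\\
\|g_{kk}-g_k^0\|+\|\nabla(g_{kk}-g_k^0)\|\le\big(C\sqrt h+C_h/L\big)\sqrt{b_k}.
\end{gathered}
\end{equation}
For the kernel $g_k^0$ the two forms are explicit:
\begin{align*}
Q_{1,k}(g_k^0)&=b_k\sin(\delta y_k)\int_\delta^{Tb_k}(T-t/b_k)\,
e^{m_k(t-\delta/2)}dt,\\
Q_{2,k}(g_k^0)&=\Gamma b_k\int_0^{Tb_k}(T-t/b_k)\,e^{m_kt}dt .
\end{align*}
Their Jacobian matrix has the form
$$
J_k^0=b_k\begin{pmatrix}a&a'\\0&\Gamma a''\end{pmatrix},\qquad
a\ge c,\quad a''\ge c,\quad |a'|\le C .
$$
The lower bounds follow from $|\delta y_k|\le1$ by integrating over
$[\delta,2\delta]$ only. The upper bound holds because either $b_k=1$ or
$m_k\le-c$. Hence we can fix $\Gamma$ and $c_0>0$, independently of $h$ and $L$,
so that $x\cdot J_k^0x\ge3c_0b_k|x|^2$ for all $x\in\R^2$.

{\em Step 3: the cross-talk.} Let $k\ne l$ belong to the same $S_j$. Put
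$$
d_{kl}=|\Omega_k-\Omega_l|,\qquad
\chi_k(\xi)=\big(1+|\xi-\Omega_k|/b_k\big)^{-1}.
$$
Then $|\hat G_k|\le C_h\Omega_kb_k\chi_k^M$ and, by \eqref{eq:gap},
\begin{equation}\label{eq:dkl}
\max(b_k,b_l)/d_{kl}\le C/|q_k-q_l|\le C .
\end{equation}
We claim that
\begin{equation}\label{eq:cross}
|\hat g_{kl}|\le C_h\chi_k\frac{b_k}{d_{kl}},\qquad
|\nabla\hat g_{kl}|\le C_h\chi_k\frac{b_kb_l}{d_{kl}^2}.
\end{equation}
If $|\xi-\Omega_k|\le d_{kl}/2$, then $\big||\xi|-\Omega_l\big|\ge d_{kl}/2$ and
$\Omega_l+|\xi|\ge\Omega_k/2$, so \eqref{eq:cross} follows from \eqref{eq:Ploc}.
For the remaining $\xi$ we have $\chi_k\le2b_k/d_{kl}$, and \eqref{eq:Ploc} gives
$$
|\hat g_{kl}|+|\nabla\hat g_{kl}|
\le C_h\frac{\omega_kb_k}{\omega_lb_l}\chi_k^M
\le C_h\chi_k\frac{b_kb_l}{d_{kl}^2}
\left[\frac{\omega_kb_k^2}{\omega_lb_l^2}\Big(\frac{b_k}{d_{kl}}\Big)^{M-3}\right].
$$
If $\omega_l\ge\omega_k/2$, the bracket is bounded by \eqref{eq:dkl}. If
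$\omega_l<\omega_k/2$, then $b_k/d_{kl}\le C/q_k$, and the bracket is at most
$C\omega_k^3q_k^{3-M}$, which is bounded by the choice of $M$. As
$b_l/d_{kl}\le C$, this proves \eqref{eq:cross}.

Since $\int\chi_k^2\,d\xi=2b_k$, we conclude from \eqref{eq:planch},
\eqref{eq:dkl} and \eqref{eq:cross} that the matrix norm of $J_{kl}$ satisfies
\begin{equation}\label{eq:Jkl}
|J_{kl}|\le C\|g_{kl}\|\,\|\nabla g_{kl}\|\le C_h\frac{b_k^3b_l}{d_{kl}^3}
\le\frac{C_h\sqrt{b_kb_l}}{|q_k-q_l|^3}.
\end{equation}

{\em Step 4: the mean is strongly monotone.} Put
$$
e_{1,k}=\frac{\partial y_k}{\partial\theta_1}=\frac{\tau_k}{2\Omega_kb_k},\qquad
e_{2,k}=\frac{\partial m_k}{\partial\theta_2}=\frac{\nu_k}{b_k},
$$
$$
U_i=\sum_{k\in S}e_{i,k}U_{i,k},\qquad
\psi_i=\sum_{k\in S}b_ke_{i,k}^2\bowtie\Psi_i(S).
$$
Let $U=(U_1,U_2)$ and $\bar U(\theta)=\E_\theta U$, and let $J$ be the Jacobian
matrix of $\bar U$. For $x\in\R^2$ put $x^k=(e_{1,k}x_1,e_{2,k}x_2)$. By the
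chain rule,
$$
x\cdot Jx=\sum_{k,l\in S}x^k\cdot J_{kl}x^l .
$$
By \eqref{eq:diag}, we can fix $h$ so small that $|J_{kk}-J_k^0|\le c_0b_k$ for
all large $L$. In an $L$-separated set,
$\sum_{l\ne k}|q_k-q_l|^{-3}\le CL^{-3}$. By \eqref{eq:Jkl} and the inequality
$2\sqrt{b_kb_l}|x^k||x^l|\le b_k|x^k|^2+b_l|x^l|^2$, the terms with $k\ne l$
therefore contribute at most $C_hL^{-3}\sum_kb_k|x^k|^2$ in absolute value. Fixing
$L$ large enough, we obtain
$$
x\cdot Jx\ge c_0\sum_{k\in S}b_k|x^k|^2=c_0(\psi_1x_1^2+\psi_2x_2^2)
\quad\text{on }\Theta'.
$$
Integrate along the segment from $\theta'$ to $\theta$ and use the
Cauchy--Schwarz inequality. With $|x|_*^2=x_1^2/\psi_1+x_2^2/\psi_2$, the result
is
\begin{equation}\label{eq:inv}
c_0^2\sum_{i=1}^2\psi_i(\theta_i-\theta_i')^2
\le|\bar U(\theta)-\bar U(\theta')|_*^2,\qquad\theta,\theta'\in\Theta'.
\end{equation}

{\em Step 5: the variance.} Now $h$ and $L$ are fixed. Let $\mathcal G$ be the
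operator of convolution with the matrix $(g_{kl})$, acting from
$L_2((0,T);\R^S)$ to $L_2((0,T);\mathbb C^S)$; both are regarded as real Hilbert
spaces. It is block diagonal, with one block for each $S_j$. By Step 2,
$|\hat g_{kk}|\le C\chi_k$. Together with \eqref{eq:dkl} and \eqref{eq:cross},
this gives
$$
\sum_{k,l\in S_j}|\hat g_{kl}(z)|^2\le C\sum_{k\in S_j}\chi_k^2(\xi)\le C .
$$
For the last inequality, let $\Omega_{k'}$, $k'\in S_j$, be nearest to $\xi$;
then $|\xi-\Omega_k|\ge d_{kk'}/2\ge cb_k|q_k-q_{k'}|$ for the other $k\in S_j$.
By \eqref{eq:planch}, the operator norm of $\mathcal G$ is at most $C$.

The Gaussian element $Z=(Z_k)_{k\in S}$ has covariance $\mathcal G\mathcal G^*$.
Moreover, $U_i=(Z,\mathcal K_iZ)$, where $\mathcal K_i$ is symmetric and acts on
each component $Z_k$ separately, with norm at most $C|e_{i,k}|$. By Lemma
\ref{lem:gauss}(b),
$$
\Var U_i=2\|\mathcal G^*\mathcal K_i\mathcal G\|_{HS}^2
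\le C\|\mathcal K_i\mathcal G\|_{HS}^2
\le C\sum_{k\in S}e_{i,k}^2\,\E\|Z_k\|^2\le C\psi_i,
$$
because $\E\|Z_k\|^2\le T\sum_l\|g_{kl}\|^2\le Cb_k$.

Let $\tilde\theta$ be the lexicographically smallest minimizer of
$|U-\bar U(\cdot)|_*$ on $\Theta'$. Then
$|\bar U(\tilde\theta)-\bar U(\theta)|_*\le2|U-\bar U(\theta)|_*$, and the
right-hand side has a bounded second moment. The proposition now follows from
\eqref{eq:inv}.
\end{proof}

When $\alpha_1>\alpha/2+\beta$, the frequencies are not known well enough to
tune the filters. A single extra mode, placed far above the others, supplies the
missing information. From now on, ``separated'' refers to the number $L$ in
Proposition \ref{prop:local}.

\begin{lemma}\label{lem:pilot}
Let $\alpha_1>\alpha/2+\beta$, and let $S$ be a finite separated set. There are
$\Theta_1$-valued estimators $\bar\theta_K$, based on $Y_S+u_K$, that converge
to $\theta_1$ in probability as $K\to\infty$, uniformly in $\theta\in\Theta$.
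\end{lemma}

\begin{proof}
Put $F_k(\xi)=\int_0^Te^{-zt}\dot u_k(t)\,dt$. The function
$F=F_K+\sum_{k\in S}F_k$ is observable. Integration by parts in \eqref{eq:mode}
gives
$$
P_k(z)F_k(\xi)=z\int_0^Te^{-zt}dw_k(t)
+e^{-zT}\big(\lambda_ku_k(T)-z\dot u_k(T)\big).
$$
By \eqref{eq:mom} and \eqref{eq:P},
\begin{equation}\label{eq:F}
\E|F_k(\xi)|^2\le C\big(b_k+|\xi-\sqrt{\lambda_k}|\big)^{-2},\qquad\xi>0 .
\end{equation}
Let $A=[\frac12\min_{\Theta_1}\sqrt{\lambda_K},\infty)$, and let $\hat\omega$ be
the smallest median of the measure $|F|^2d\xi$ on $A$. Fix $R>1$. For large $K$,
the interval $B=\{\xi:|\xi-\sqrt{\lambda_K(\theta_1)}|\le Rb_K\}$ lies in $A$.
Define
\begin{align*}
X&=\int_0^\infty|F_K|^2d\xi=\pi\int_0^Te^{-2\sigma t}\dot u_K^2(t)\,dt,\\
X'&=\int_{(0,\infty)\setminus B}|F_K|^2d\xi+\int_A|F-F_K|^2d\xi .
\end{align*}
If $X'<X/100$, then the $L_2$ norm of $F$ is at least $0.8\sqrt X$ on $B$ and at
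most $0.2\sqrt X$ on $A\setminus B$, so $\hat\omega\in B$.

By \eqref{eq:F}, $\E X'\le C/(Rb_K)+C_S/\omega_K$ for large $K$. Next, with
$\ell^2=\lambda_K-\mu_K^2/4$,
$$
\dot f_K(t)=e^{\mu_Kt/2}\Big(\cos\ell t+\frac{\mu_K}{2\ell}\sin\ell t\Big),
$$
and $\ell/b_K\to\infty$. Integrating $\dot f_K^2$ over $[0,T/(2b_K)]$ shows that
$\E X\ge c/b_K$. By Lemma \ref{lem:gauss}(c) and Markov's inequality, for every
$\eta>0$,
$$
\PP_\theta(\hat\omega\notin B)\le\sqrt{e\eta}
+\frac1\eta\Big(\frac CR+\frac{C_S}{q_K}\Big).
$$
This can be made arbitrarily small by choosing $\eta$, then $R$, then $K$. Let
$\bar\theta_K$ be the point of $\Theta_1$ nearest to
$(\hat\omega^2-\kappa_K)/\tau_K$. If $\hat\omega\in B$, then
$|\bar\theta_K-\theta_1|\le CR\,\omega_Kb_K/|\tau_K|$, which tends to zero.
\end{proof}

\begin{corollary}\label{cor:global}
Let $S_1,\dots,S_N$ be disjoint finite separated sets with non-empty union $S$,
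and let $i\in\{1,2\}$. After adding at most one new index to $S_1$, keeping it
separated, there is a Lipschitz function
$\phi:L_2((0,T);\R^N)\to\Theta_i$ such that
$$
\sup_{\theta\in\Theta}\E_\theta\big(\phi(Y_{S_1},\dots,Y_{S_N})-\theta_i\big)^2
\le C/\Psi_i(S).
$$
\end{corollary}

\begin{proof}
By Lemma \ref{lem:lip} it is enough to find a measurable $\phi$. If
$\alpha_1\le\alpha/2+\beta$, apply Proposition \ref{prop:local} with
$\Theta'=\Theta$.

Otherwise, choose $r>0$ such that $|y_k|\le1$ for $k\in S$ whenever
$|\theta_1-\vartheta|\le2r$. Take a grid of step $r$ in $\Theta_1$. For every
grid point $\vartheta$, Proposition \ref{prop:local} and Lemma \ref{lem:lip}
give a Lipschitz estimator $\phi_\vartheta$ of $\theta_i$ with mean-square error
at most $C/\Psi_i(S)$ on $\{|\theta_1-\vartheta|\le2r\}$. Add a large index $K$
to $S_1$. Since $\E\|u_K\|^2\to0$ uniformly, these finitely many bounds remain
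true with a larger $C$.

Let $\phi$ be $\phi_\vartheta$ for a grid point $\vartheta$ nearest to
$\bar\theta_K$. On the event $|\bar\theta_K-\theta_1|\le r$, this is one of at
most five grid points within distance $2r$ of $\theta_1$, and the squared error
of $\phi$ is at most the sum of the corresponding squared errors. By Lemma
\ref{lem:pilot}, the complementary event has probability at most $1/\Psi_i(S)$
for large $K$. As $\Theta_i$ is bounded, the result follows.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{th:main}]
Split the integers $j\ge L$ into residue classes modulo $L+1$. One of the
classes, $\mathcal J$, satisfies
\begin{equation}\label{eq:class}
\Phi_{i,N}\le C+(L+1)\sum_{j\in\mathcal J}j^{\gamma_i/s}\min(N,n_j).
\end{equation}
A set formed by taking at most one index from each $I_j$, $j\in\mathcal J$, is
separated.

(1) If the sum in \eqref{eq:class} is at most $1$, a constant estimator gives
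$R_{i,N}\le C/\Phi_{i,N}$. Otherwise, keep finitely many $j\in\mathcal J$ that
account for at least half of the sum. For each of them and each
$l\le\min(N,n_j)$, put the $l$th element of $I_j$ into $S_l$. Then
$\Psi_i(S)\ge c\,\Phi_{i,N}$, and Corollary \ref{cor:global} gives
$R_{i,N}\le C/\Phi_{i,N}$.

(2) Let $S'$ be any separated set, finite or not. By \eqref{eq:mom} and
$\omega_k\ge q_k$,
\begin{equation}\label{eq:tail}
\sup_{t\le T}\E Y_{S'}^2(t)\le C\sum_{k\in S'}q_k^{-2}\le C/\min_{k\in S'}q_k .
\end{equation}
Similarly,
$$
\E|Y_{S'}(t)-Y_{S'}(t')|^2\le C\sum_{k\in S'}\min(|t-t'|^2,q_k^{-2})\le C|t-t'|.
$$
So $Y_{S'}$ is a sensor and, being Gaussian, has a continuous version.

For $N=1$ the series in \eqref{eq:class} diverges. Hence there are finite
separated sets with arbitrarily large $\Psi_i$ that consist of arbitrarily large
indices. Using Corollary \ref{cor:global}, construct inductively finite
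separated sets $S^{(1)}\subset S^{(2)}\subset\cdots$ and Lipschitz functions
$\phi_n$ with
$$
\sup_{\theta\in\Theta}\E_\theta\big(\phi_n(Y_{S^{(n)}})-\theta_i\big)^2\le4^{-n}.
$$
Once $\phi_n$ is chosen, require all indices added later to be so large that, by
\eqref{eq:tail}, the union $S=\bigcup_nS^{(n)}$ satisfies
$$
\sup_{\theta\in\Theta}\E_\theta\big(\phi_n(Y_S)-\phi_n(Y_{S^{(n)}})\big)^2
\le4^{-n}.
$$
Then $\sum_n\E_\theta(\phi_n(Y_S)-\theta_i)^2<\infty$, and so
$\phi_n(Y_S)\to\theta_i$ with probability one, for every $\theta\in\Theta$.
\end{proof}

\section{Rates and Examples}\label{sec:ex}

Because $q_k\bowtie k^s$, the average size of $n_j$ is of order $j^{1/s-1}$. We
call the spectrum {\tt evenly spread} if
\begin{equation}\label{eq:even}
n_j\le C\max(1,j^{1/s-1}),\qquad j\ge1 .
\end{equation}

\begin{corollary}\label{cor:rates}
Assume {\rm(H1)--(H3)} and $s=\alpha/2-\beta>0$.
\begin{enumerate}
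\item Let $s<1$ and $\gamma_i<-s$, and put $N_*=N^{1/(1-s)}$. Then
$R_{i,N}\ge c/\Psi_{i,N_*}$. If the spectrum is evenly spread, then
$R_{i,N}\bowtie1/\Psi_{i,N_*}$.
\item If $\gamma_i<-\min(1,s)$, no finite family of sensors determines
$\theta_i$. If $\gamma_i\ge-\min(1,s)$ and the spectrum is evenly spread, one
sensor does.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (1), the terms of \eqref{eq:Phi} with $j\le N_*^s$ add up to at most
$C\sum_{k\le CN_*}k^{\gamma_i}$, and the others to at most
$CNN_*^{\gamma_i+s}=CN_*^{\gamma_i+1}$. Hence $\Phi_{i,N}\le C\Psi_{i,N_*}$.
Also, $\Phi_{i,1}$ is finite if either $\sum_jj^{\gamma_i/s}$ or
$\sum_kk^{\gamma_i}$ converges, which gives the first claim in (2).

Now assume \eqref{eq:even}. If $s<1$, then
$\min(N,n_j)\ge cn_j\min(1,Nj^{1-1/s})$, and so
$$
\Phi_{i,N}\ge c\sum_{k\ge1}k^{\gamma_i}\min(1,Nk^{s-1}).
$$
This is at least $c\Psi_{i,N_*}$, and is infinite for $\gamma_i\ge-s$. If
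$s\ge1$, then $n_j$ is bounded and $\Phi_{i,1}\ge c\sum_kk^{\gamma_i}$. It
remains to apply Theorem \ref{th:main}.
\end{proof}

\begin{remark}
{\rm Write $\A=\A_0+\theta_1\A_1$ and $\B=\B_0+\theta_2\B_1$. For elliptic
operators in dimension $d$, with $\ord(\B)\ge0$, the exponents in (H1), (H2) are
the orders divided by $d$. The conditions $\gamma_i\ge-\min(1,s)$ become
$$
\ord(\A_1)\ge\frac{\ord(\A)+\ord(\B)-d_*}2,\qquad
\ord(\B_1)\ge\frac{\ord(\B)-d_*}2,
$$
where
$$
d_*=\min\Big(d,\ \frac{\ord(\A)}2-\ord(\B)\Big).
$$
These are the order conditions of \cite[Theorem 1.1]{LL} with the dimension $d$
replaced by $d_*$. In contrast to \cite[Remark 4.2(b)]{LL}, the condition for
$\theta_2$ now involves the evolution operator.}
\end{remark}

We close with two equations on a closed smooth Riemannian manifold of dimension
$d$, with $\theta_1^\circ=0\in\Theta_1$:
\begin{align}
&u_{tt}-\Lap u+\theta_1u=\theta_2u_t+\dot W,&&d\ge3;\label{ex:KG}\\
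&u_{tt}+\Lap^2u+\theta_1\sqrt{-\Lap}\,u=\theta_2u_t+\dot W,&&d=2.\label{ex:plate}
\end{align}

For \eqref{ex:KG}, $s=1/d$, $\gamma_1=-2/d$ and $\gamma_2=0$, and the $q_k$ are
eigenvalues of $\sqrt{-\Lap}$. The number of these eigenvalues below $x$ is
$cx^d+O(x^{d-1})$ \cite{Hor}. Hence $n_j\le Cj^{d-1}$, and the spectrum is
evenly spread on every manifold. Corollary \ref{cor:rates} gives the rate for
$\theta_1$ and shows that one sensor determines $\theta_2$.

For \eqref{ex:plate}, $s=1$ and $\gamma_1=-1$, and the $q_k$ are eigenvalues of
$-\Lap$. On the unit sphere these are $l(l+1)$, with multiplicity $2l+1$, so
$$
\Phi_{1,N}\bowtie\sum_{l\ge1}l^{-2}\min(N,l)\bowtie\ln N,\qquad N\ge2 .
$$
On the torus $\R^2/2\pi\mathbb Z^2$, every prime congruent to $1$ modulo $4$ is
an eigenvalue. The reciprocals of these primes have an infinite sum, and so
$\Phi_{1,1}=\infty$. The orders of magnitude are as follows.

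\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c c c c}
\hline
 & Eq. \eqref{ex:KG} & Eq. \eqref{ex:plate}, sphere & Eq. \eqref{ex:plate}, torus\\
\hline\hline
First $N$ modes: $1/\Psi_{1,N}$ & $N^{-\frac{d-2}{d}}$ & $1/\ln N$ & $1/\ln N$\\
\hline
Best $N$ sensors: $R_{1,N}$ & $N^{-\frac{d-2}{d-1}}$ & $1/\ln N$ & $0$\\
\hline
\end{tabular}
\end{center}

\section*{Appendix}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\setcounter{theorem}{0}

The following facts are standard; short proofs are included for convenience.

\begin{lemma}\label{lem:gauss}
{\rm(a)} If a covariance matrix $\Sigma$ satisfies
$\|\Sigma-\mathrm{Id}\|_{HS}\le1/2$, then
$$
\TV\big(\mathcal N(0,\Sigma),\mathcal N(0,\mathrm{Id})\big)
\le\tfrac12\|\Sigma-\mathrm{Id}\|_{HS}.
$$

{\rm(b)} If $Z$ is a centered Gaussian element of a real Hilbert space with
covariance $\mathcal G\mathcal G^*$, and $\mathcal K$ is bounded and symmetric,
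then $\Var(Z,\mathcal KZ)=2\|\mathcal G^*\mathcal K\mathcal G\|_{HS}^2$.

{\rm(c)} If, in addition, $X=(Z,Z)$ has positive mean, then
$\PP(X\le\eta\,\E X)\le\sqrt{e\eta}$ for all $\eta>0$.
\end{lemma}

\begin{proof}
(a) If $x_j$ are the eigenvalues of $\Sigma-\mathrm{Id}$, the relative entropy
equals $\frac12\sum(x_j-\ln(1+x_j))\le\frac12\sum x_j^2$. Apply Pinsker's
inequality.

(b) The form has the law of $\sum a_j\zeta_j^2$, where $a_j$ are the eigenvalues
of $\mathcal G^*\mathcal K\mathcal G$ and $\zeta_j$ are independent standard
Gaussian variables.

(c) In the same representation of $X/\E X$ we have $a_j\ge0$ and $\sum a_j=1$.
For $t>0$ the probability is at most
$e^{t\eta}\prod(1+2ta_j)^{-1/2}\le e^{t\eta}(1+2t)^{-1/2}$. Take $t=1/(2\eta)$.
\end{proof}

\begin{lemma}\label{lem:lip}
Let the sensors $\mathbf Y=(Y_1,\dots,Y_N)$ involve finitely many modes, and let
$\phi:L_2((0,T);\R^N)\to\Theta_i$ be measurable. Then there are Lipschitz
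functions $\phi_n$ with values in $\Theta_i$ such that
$$
\lim_{n\to\infty}\sup_{\theta\in\Theta}
\E_\theta\big(\phi_n(\mathbf Y)-\phi(\mathbf Y)\big)^2=0 .
$$
\end{lemma}

\begin{proof}
Bounded Lipschitz functions are dense in $L_2$ of any Borel probability measure
on a metric space, and projection onto $\Theta_i$ preserves the Lipschitz
property. This gives $\phi_n$ for which the convergence holds at
$\theta=\theta^\circ$. By Girsanov's theorem, the law of the relevant modes
under $\theta$ has relative entropy
$$
\frac12\sum_k\E_\theta\big\|(\theta_1-\theta_1^\circ)\tau_ku_k
-(\theta_2-\theta_2^\circ)\nu_k\dot u_k\big\|^2
$$
with respect to their law under $\theta^\circ$. This finite sum is bounded on
$\Theta$, so the densities are uniformly integrable. As $\phi_n-\phi$ is
uniformly bounded, the convergence is uniform in $\theta$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{ATW}
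R. Altmeyer, A. Tiepner, and M. Wahl, \emph{Optimal parameter estimation for
linear SPDEs from multiple measurements}, Ann. Statist. \textbf{52} (2024);
arXiv:2211.02496.

\bibitem{BK}
M. S. Brodskii and G. \`E. Kisilevskii, \emph{A criterion for unicellularity of
dissipative Volterra operators with nuclear imaginary components}, Izv. Akad.
Nauk SSSR Ser. Mat. \textbf{30} (1966), 1213--1228.

\bibitem{Hor}
L. H\"ormander, \emph{The spectral function of an elliptic operator}, Acta Math.
\textbf{121} (1968), 193--218.

\bibitem{HR}
M. Huebner and B. L. Rozovskii, \emph{On asymptotic properties of maximum
likelihood estimators for parabolic stochastic PDE's}, Probab. Theory Related
Fields \textbf{103} (1995), 143--163.

\bibitem{LL}
W. Liu and S. V. Lototsky, \emph{Parameter estimation in diagonalizable
stochastic hyperbolic equations}, arXiv:0906.4353 (2009); statement numbers refer
to this version. See also \emph{Parameter estimation in hyperbolic multichannel
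models}, Asymptot. Anal. \textbf{68} (2010), 223--248.

\bibitem{MR}
K. S. Miller and M. M. Rochwarger, \emph{A covariance approach to spectral
moment estimation}, IEEE Trans. Inform. Theory \textbf{18} (1972), 588--596.

\bibitem{PR}
G. Pasemann and M. Rei\ss, \emph{Information bounds for inference in stochastic
evolution equations observed under noise}, arXiv:2505.14051 (2025).

\bibitem{TZ}
A. Tiepner and E. Ziebell, \emph{Parameter estimation in hyperbolic linear SPDEs
from multiple measurements}, Stochastic Process. Appl. \textbf{190} (2025);
arXiv:2407.13461.

\end{thebibliography}

\end{document}
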